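\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mg}{\mathsf{m}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\dec}{\operatorname{dec}}

\title{A Phase Transition for Adaptive Data Analysis\\ in Bounded-Degree Ferromagnetic Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On high-dimensional data, $k$ adaptively chosen statistical queries can require $\Omega(\sqrt k)$ samples, while queries fixed in advance require only $O(\log k)$. Du and Dwork showed that weak correlation among attributes reduces this cost when each query reads only nearby attributes. We allow arbitrary queries and locate the strength of correlation at which the benefit disappears. Let the $d$ attributes of an individual follow an unknown Ising model on a known graph of maximum degree $\Delta\ge3$, with couplings in $[0,\beta]$ and bounded fields. If $(\Delta-1)\tanh\beta<1$, then $\operatorname{polylog}(d/\alpha)\cdot\log k/\alpha^2$ samples suffice for accuracy $\alpha$. If $(\Delta-1)\tanh\beta>1$, then on some graphs with $\operatorname{poly}(k)$ vertices constant accuracy requires $\Omega(\sqrt k)$ samples, as it does for unrestricted data. The upper bound extends to all rapidly mixing Markov random fields on known bounded-degree graphs whose conditional probabilities are bounded below. Both bounds are information-theoretic, and our mechanism is not computationally efficient.
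\end{abstract}

\section{Introduction}

An analyst who chooses each question after seeing the earlier answers can overfit a dataset very quickly. A line of work beginning with~\cite{DFH1,DFH2,BNS} uses differential privacy and other limits on information flow to prevent this, and the worst-case price is now well understood. Suppose each individual has $d$ binary attributes. Then $k$ statistical queries fixed in advance can be answered to within $\alpha$ using $O(\log k/\alpha^2)$ samples. For adaptive queries the best general bound is $\tilde O(1/\alpha^2+\min\{\sqrt k/\alpha,\sqrt d/\alpha^2\})$~\cite{GLL}, and $\Omega(\min\{\sqrt k,\sqrt d\})$ samples are necessary even for constant $\alpha$~\cite{HU,SU}.

Du and Dwork~\cite{DD} observed that genomes and images have a property that the worst case ignores: attributes that are far apart are nearly unrelated. They showed that a privacy budget can then be spent again on each region of the data. Their argument needs weak dependence, and it also needs every query to stay inside one short window of attributes. The second condition excludes, for example, the error rate of a polygenic risk score or of an image classifier. Their paper ends by asking which other natural restrictions give comparable or greater gains.

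We ask whether weak dependence is enough on its own, and how weak it must be. We model dependence by a \emph{Markov random field}: the attributes are the vertices of a graph, and each attribute depends on the others only through its neighbors. A standard way to say that correlations in such a field decay is that its Glauber dynamics, which repeatedly resamples a random attribute, mixes in $O(d\log d)$ steps. Our first result shows that adaptivity is then almost free, with no restriction on the queries.

\begin{theorem}[Informal]
Suppose the attributes form a Markov random field on a known graph of bounded degree, with conditional probabilities bounded below and mixing time at most $\tau d$. Then $\tau\cdot\operatorname{polylog}(d\tau/\alpha)\cdot\log k/\alpha^2$ samples suffice to answer $k$ arbitrary adaptive statistical queries to within $\alpha$.
\end{theorem}

The graph may be a grid or an expander. The mechanism cannot work by learning the distribution in total variation, which takes $\Omega(d)$ samples even when the graph has no edges.

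For intuition, note that a small sample yields an enormous synthetic population. We run Glauber dynamics, and perform each update by copying the attribute from a real individual whose neighboring attributes match. The analyst can still overfit this population by adding up many small biases, as in Freedman's paradox~\cite{Fre}. We show that the damage is cheap to repair. If the analyst has learned $I$ bits about a synthetic population, far fewer than $I$ reweighting steps remove the resulting bias. A second, independent population can direct these steps, and it leaks much less than the first did. A third repairs the second, and so on. After logarithmically many levels we reach a population that is never touched.

Our second result shows that, for the most studied Markov random field, this argument reaches the true boundary. On graphs of degree $\Delta$, the ferromagnetic Ising model has a \emph{uniqueness threshold} at $(\Delta-1)\tanh\beta=1$. Below it the influence of distant attributes dies out on every graph, and above it long-range order can appear.

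\begin{theorem}[Informal]
Fix $\Delta\ge3$ and $\beta,h>0$. Consider Ising models with couplings in $[0,\beta]$ and fields in $[-h,h]$ on a known $d$-vertex graph of maximum degree $\Delta$. For the worst such graph, the number of samples needed to answer $k$ adaptive statistical queries to small constant accuracy is
\[
\begin{cases}
O(\log^6 d\cdot\log k)&\text{if }(\Delta-1)\tanh\beta<1,\\
\Omega(\min\{\sqrt k,\;d^{c}\})&\text{if }(\Delta-1)\tanh\beta>1,
\end{cases}
\]
where $c>0$ is an absolute constant.
\end{theorem}

Thus, when $d$ is a large polynomial in $k$, an arbitrarily small change in $\beta$ moves the sample complexity from $\operatorname{polylog}k$ to the worst-case value $\tilde\Theta(\sqrt k)$. Non-adaptive queries show no such transition, and neither does learning the graph~\cite{Bre}.

The lower bound comes from the fact that a large ordered region behaves like a single bit. This bit can be set by a field too weak to detect locally, and overridden by another ordered region acting as a switch. We use such regions to store a whole population inside one Ising model, in such a way that each sample exposes about one member. The lower bound for unrestricted data then applies.

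Several of our tools come from earlier work. A chain of learners, in which neighbors that disagree are moved toward each other and progress is measured by a shared potential, is due to Gribelyuk et al.~\cite{GLL}. Their learners reweight real sample points and are protected by differential privacy. Ours run multiplicative weights~\cite{HR} on synthetic populations. We analyze them by description length~\cite{DFH2} and a reverse hypercontractive inequality in the spirit of~\cite{Bor,MOS}, and this is what removes the polynomial dependence on $k$ and $d$. Copying values from matching neighborhoods goes back at least to texture synthesis~\cite{EL}. Using phases as bits is Sly's method for proving computational hardness~\cite{Sly}, recently applied to learning-to-sample by Risteski and Vuong~\cite{RV}. We give a version that needs only long-range order, and use it for a statistical lower bound. Other distributional assumptions studied in adaptive data analysis include Dirichlet priors~\cite{Eld}, bounded density with respect to a known measure~\cite{Huh}, and dependence between individuals~\cite{KSS}. These do not cover the models considered here.

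\section{Preliminaries}

For a distribution $P$ on a finite set and a real function $f$, we write $Pf=\E_{x\sim P}f(x)$. Distance between distributions always means total variation distance. A \emph{statistical query} is a function $q$ with values in $[0,1]$. A mechanism receives $n$ independent samples from $P$. In each round $t=1,\dots,k$ an analyst sends a query $q_t$ and the mechanism returns an answer $a_t$. The analyst sees all earlier answers and may know $P$.

\begin{definition}
A \emph{data model} is a set $\mathcal P$ of distributions. A mechanism is \emph{$(\alpha,\delta)$-accurate} for $k$ queries on $\mathcal P$ if, for every $P\in\mathcal P$ and every analyst,
\[
\Pr\Big[\max_{t\le k}|a_t-Pq_t|>\alpha\Big]\le\delta .
\]
\end{definition}

We take $\alpha,\delta\in(0,1/2]$. By fixing the analyst's coins, we may assume that the analyst is deterministic.

\begin{definition}
Let $G$ be a graph on a set $V$ of $d$ attributes, and let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. A distribution $P$ on $\Sigma^V$ with full support is a \emph{$b$-bounded Markov random field} on $G$ if, for each $v$, the conditional law of $x_v$ given all other attributes depends only on the values $x_{\partial v}$ at the neighbors of $v$, and gives every symbol probability at least $b$. We write $P_v(\cdot\mid x_{\partial v})$ for this law.
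\end{definition}

\begin{definition}
A step of \emph{Glauber dynamics} picks $v$ uniformly and redraws $x_v$ from $P_v(\cdot\mid x_{\partial v})$. The \emph{mixing time} is the least number of steps after which the chain is within distance $1/(2e)$ of $P$ from every start.
\end{definition}

After $j$ mixing times the distance is at most $e^{-j}$.

\begin{definition}
An \emph{Ising model} on $G$ is a distribution on $\{\pm1\}^V$ of the form
\[
P(x)\propto\exp\Big(\sum_{\{u,v\}\in E(G)}J_{uv}x_ux_v+\sum_v h_vx_v\Big).
\]
The data model $\mathcal I(G,\beta,h)$ consists of those with couplings $J_{uv}\in[0,\beta]$ and fields $h_v\in[-h,h]$.
\end{definition}

\subsection{Known Results}

Besides the Hoeffding and Chernoff bounds, our theorems use four published results.

\begin{fact}[{\cite[Theorem 1]{MS}}]\label{f:mix}
If $(\Delta-1)\tanh\beta<1$, then every Ising model with couplings in $[0,\beta]$ and arbitrary fields, on a graph with $d\ge2$ vertices and maximum degree at most $\Delta$, has mixing time at most $C(\Delta,\beta)\,d\log d$.
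\end{fact}

\begin{fact}[{\cite[Section 3.6]{SU}}]\label{f:su}
There is an integer $C_0$ such that, for all large $n$ and $k=C_0n^2$, no mechanism with $n$ samples is $(0.1,0.1)$-accurate for $k$ queries on the set of all distributions over $\{0,1\}^k$.
\end{fact}

In \emph{$p$-percolation}, each edge of a graph is open independently with probability $p$. We write $u\leftrightarrow v$ if an open path joins $u$ and $v$.

\begin{fact}[\cite{Goe}]\label{f:giant}
Let $\Delta\ge3$ and $p>1/(\Delta-1)$. With probability tending to $1$ as $M\to\infty$, $p$-percolation on a random $\Delta$-regular graph with $M$ vertices has a component of size $\Omega(M)$.
\end{fact}

\begin{fact}[{\cite[Theorems 1.16 and 3.21]{Gri}}]\label{f:fk}
In the Ising model on any finite graph with all couplings $\beta$ and all fields zero, $\E[x_ux_v]$ is at least the probability that $u\leftrightarrow v$ in $(\tanh\beta)$-percolation.
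\end{fact}

\section{A Transfer Theorem}

We begin by isolating the property of a synthetic population that makes it repairable. It may put most of its weight in the wrong places, but it should almost never put extremely little weight in the right ones.

\begin{definition}
Let $p$ be a distribution on a finite set $\Omega$. A random distribution $\hat p$ on $\Omega$ is an \emph{$r$-surrogate} for $p$ if $\E\big[(\hat p\,e^F)^{-r}\big]\le2$ for every $F:\Omega\to\mathbb R$ with $pF=0$.
\end{definition}

By Markov's inequality, for each such $F$ and each $s>0$,
\begin{equation}\label{e:tail}
\Pr\big[\ln \hat p\,e^F\le-s\big]\le2e^{-rs}.
\end{equation}
There is no bound on the range of $F$ here. The empirical distribution of a small sample on a large domain does not have this property.

\begin{theorem}\label{t:transfer}
Let $L\ge1$ be an integer, put $\theta=\alpha/(L+1)$, and suppose
\[
2^L>4\theta^{-2}\ln|\Omega|,\qquad r\ge6\theta^{-2}\ln(32kL/\delta).
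\]
There is a deterministic procedure that, given $L$ independent $r$-surrogates $\hat p_1,\dots,\hat p_L$ for an unknown $p$, answers $k$ adaptive queries $g_t:\Omega\to[0,1]$ so that $\max_t|a_t-pg_t|\le\alpha$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $\hat p_0$ be uniform on $\Omega$. Each level $j=0,\dots,L$ holds a function $F_j$, initially zero, and the distribution $Q_j\propto\hat p_j\cdot e^{F_j}$. On receiving a query $g$, the procedure does the following.
\begin{enumerate}
\item While $|Q_jg-Q_{j+1}g|>\theta$ for some $j<L$, take the smallest such $j$, let $s$ be the sign of $Q_{j+1}g-Q_jg$, and set
\[
F_j\leftarrow F_j+2\theta s g,\qquad F_{j+1}\leftarrow F_{j+1}-\theta s g .
\]
We call this a \emph{correction of type $j$}.
\item Answer $Q_0g$.
\end{enumerate}
At any moment, let $N_j$ be the number of corrections of type $j$ made so far, with $N_L=0$. Define
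\[
W=\sum_{j<L}2^jN_j,\qquad \phi_j=\ln\hat p_j\,e^{F_j-pF_j},\qquad \Phi=\sum_{j=0}^L2^j\phi_j .
\]

\emph{Every correction lowers $\Phi$.} By Hoeffding's lemma, adding $\lambda g$ to $F_j$ changes $\phi_j$ by
\begin{equation}\label{e:hoeff}
\ln Q_j\,e^{\lambda(g-pg)}\le\lambda(Q_jg-pg)+\lambda^2/8 .
\end{equation}
In a correction of type $j$, the two terms containing the unknown value $pg$ cancel. So $\Phi$ changes by at most
\[
2^j\Big(2\theta s\,(Q_jg-Q_{j+1}g)+\tfrac34\theta^2\Big)\le-2^j\theta^2 .
\]
Since $\Phi$ starts at zero, we always have $\Phi\le-\theta^2W$.

\emph{Each $F_j$ has a short description.} For $j\ge1$, the \emph{record} of level $j$ is the ordered list of all corrections of types $j-1$ and $j$ made so far. Each entry gives a round, a type and a sign. There are at most $(4k)^\ell$ records of length $\ell$. We claim that $F_j$ is determined by its record and $\hat p_0,\dots,\hat p_{j-1}$.

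To see this, replay the analyst together with levels $0,\dots,j-1$. In round $t$, make corrections of type at most $j-2$, smallest type first, for as long as one is due. These involve only the levels being replayed. When none is due, look at the next unused entry of type $j-1$ in the record. If it belongs to round $t$, apply it to $F_{j-1}$ and continue. Otherwise, answer $Q_0g_t$ and begin the next round.

In the real execution, corrections of type $j$ or more leave the replayed levels unchanged, and a correction of type $j-1$ occurs only when none of smaller type is due. The replay therefore reproduces the answer in every completed round, and hence every query asked so far. The record specifies $F_j$ as a linear combination of these queries, which proves the claim.

\emph{There are few corrections.} Fix $j\ge1$ and condition on $\hat p_0,\dots,\hat p_{j-1}$. Apply \eqref{e:tail} to the centered function given by each record. The probability that $\phi_j<-\theta^2(N_{j-1}+N_j)/6$ at some moment is at most
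\[
\sum_{\ell\ge1}(4k)^\ell\cdot2e^{-r\ell\theta^2/6}\le2\sum_{\ell\ge1}\Big(\frac{\delta}{8L}\Big)^\ell\le\frac{\delta}{2L}.
\]
The empty record does not contribute, since it gives $\phi_j=0$. We also have $\phi_0\ge-\ln|\Omega|$, because $F_0-pF_0$ is nonnegative somewhere. So with probability at least $1-\delta/2$, at all moments,
\[
-\theta^2W\ \ge\ \Phi\ \ge\ -\ln|\Omega|-\frac{\theta^2}6\sum_{j=1}^L2^j(N_{j-1}+N_j)\ \ge\ -\ln|\Omega|-\frac{\theta^2}2W .
\]
On this event $W\le2\theta^{-2}\ln|\Omega|<2^{L-1}$. Hence every round terminates, no correction of type $L-1$ occurs, and $Q_L=\hat p_L$ throughout. (To make the procedure halt on all inputs, let it answer arbitrarily once $W\ge2^{L-1}$.)

\emph{The last level is accurate.} On the same event, the queries are those produced by the replay for level $L$ with the empty record. That replay gives at most $k$ queries and does not depend on $\hat p_L$. If one of them has $|\hat p_Lg-pg|>\theta$, then by \eqref{e:hoeff} one of the two functions $F=\pm2\theta(g-pg)$ has $\ln\hat p_Le^F\le-\theta^2$. By \eqref{e:tail}, this has probability at most $4ke^{-r\theta^2}\le\delta/2$. Otherwise, summing over the $L$ adjacent pairs of levels, every answer satisfies $|Q_0g-pg|\le(L+1)\theta=\alpha$.
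\end{proof}

\section{Decaying Correlations}

We now build surrogates from data. A rapidly mixing field is close to a known randomized function of many independent coins, namely the coins that drive its Glauber dynamics. Their biases are unknown, but a single individual supplies a flip of many different coins at once. We first treat one coin.

\begin{lemma}\label{l:one}
Let $p$ be a distribution on $\Sigma$ with all masses at least $b$, and let $\bar p$ be the empirical distribution of $m$ independent draws. Set $\hat p=\bar p$ if all masses of $\bar p$ are at least $b/2$, and let $\hat p$ be uniform otherwise. If $1\le r\le b^3m/16$, then for every $F:\Sigma\to\mathbb R$,
\[
\E\big[(\hat p\,e^F)^{-r}\big]\le(1+\varepsilon)\,e^{-r\,pF},\qquad\text{where }\varepsilon=b^{-1}e^{-bm/16}.
\]
\end{lemma}

\begin{proof}
Adding a constant to $F$ scales both sides equally, so assume that $f=e^F$ has $pf=1$. Let $w=p\big[(f-1)^2\big]$. Then $f\le1/b$, $w\le1/b$ and $|f-1|\le\sqrt{w/b}$. From $x-1-\ln x=\int_1^x\frac{t-1}{t}\,dt$ we get
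\[
x-1-\ln x\ge\frac b2(x-1)^2\quad(0<x\le1/b),\qquad
x-1-\ln x\le\frac1b(x-1)^2\quad(x\ge b/2).
\]
The first inequality gives $pF\le-bw/2$, so $e^{-r\,pF}\ge e^{rbw/2}\ge1$.

Since $|\Sigma|\le1/b$, all masses of $\hat p$ are at least $b/2$. As $\max f\ge1$, we always have $\hat pf\ge b/2$. By the Chernoff bound, the uniform fallback is used with probability at most $b^{-1}e^{-bm/8}$. It therefore contributes at most $b^{-1}e^{-bm/8}(2/b)^r\le\varepsilon$ to the expectation.

When the fallback is not used, the second inequality gives $(\hat pf)^{-r}\le\exp(-rY+rY^2/b)$, where $Y=\bar pf-1$. By Hoeffding's lemma, $\E e^{\lambda Y}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, with $\sigma^2=w/(bm)$. Averaging this over a Gaussian $\lambda$ of variance $2a$ gives $\E e^{aY^2}\le(1-2a\sigma^2)^{-1/2}\le e^{2a\sigma^2}$ whenever $2a\sigma^2\le1/2$. This condition holds for $a=2r/b$. By Cauchy--Schwarz,
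\[
\E\exp(-rY+rY^2/b)\le\exp\Big(r^2\sigma^2+\frac{2r\sigma^2}b\Big)\le\exp\Big(rw\Big(\frac{b^2}{16}+\frac b8\Big)\Big)\le e^{rbw/2}.
\]
The total is at most $e^{rbw/2}+\varepsilon\le(1+\varepsilon)e^{-r\,pF}$.
\end{proof}

As is usual for reverse hypercontractive inequalities, the exponent $r$ does not deteriorate under products.

\begin{lemma}\label{l:product}
Let $p$ be a product of $D$ distributions on $\Sigma$, each with all masses at least $b$. Let $r\ge1$ and $m\ge16b^{-3}r+16b^{-1}\ln(2D/b)$. Estimate each factor as in Lemma~\ref{l:one} from its own $m$ independent draws. Then the product of the estimates is an $r$-surrogate for $p$.
\end{lemma}

\begin{proof}
Suppose independent estimates $\hat p'$ and $\hat p''$ satisfy the inequality of Lemma~\ref{l:one} for $p'$ and $p''$, with constants $A'$ and $A''$ in place of $1+\varepsilon$. Condition on $\hat p'$ and apply the inequality for $\hat p''$ to the function $y\mapsto\ln\hat p'e^{F(\cdot,y)}$. Then use H\"older's inequality with exponents $1/p''(y)$. This gives
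\begin{align*}
\E\big[((\hat p'\times\hat p'')e^F)^{-r}\big]
&\le A''\,\E\prod_y\big(\hat p'e^{F(\cdot,y)}\big)^{-rp''(y)}\\
&\le A''\prod_y\Big(\E\big[(\hat p'e^{F(\cdot,y)})^{-r}\big]\Big)^{p''(y)}
\le A'A''e^{-r(p'\times p'')F}.
\end{align*}
By induction, the constant for $D$ factors is $(1+\varepsilon)^D\le e^{1/2}<2$.
\end{proof}

\begin{theorem}\label{t:upper}
Let $G$ be a graph with $d$ vertices and maximum degree at most $\Delta$, and let $\tau\ge1$ be an integer. There is a mechanism that is $(\alpha,\delta)$-accurate for $k$ queries on the set of all $b$-bounded Markov random fields on $G$ with mixing time at most $\tau d$, and that uses
\[
n=O_{b,\Delta}\Big(\frac{\tau\,\log^5(d\tau/\alpha)\,\log(k/\delta)}{\alpha^2}\Big)
\]
samples.
\end{theorem}

\begin{proof}
Put $T=\tau\lceil\ln(4/\alpha)\rceil$ and $R=6T+\lceil\log_2(4d/\alpha)\rceil$. For each vertex $v$, each $\sigma\in\Sigma^{\partial v}$ and each $l\le R$, introduce an independent coin $\omega_{v,\sigma,l}$ with law $P_v(\cdot\mid\sigma)$. There are $D\le dRb^{-\Delta}$ coins. Let $p$ be their joint law on $\Omega=\Sigma^D$.

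\emph{Translating the queries.} Given $\omega\in\Omega$, start from a fixed configuration and visit $Td$ independent uniform vertices. On the $l$th visit to $v$, set $x_v=\omega_{v,x_{\partial v},l}$, or do nothing if $l>R$. For a query $q$, let $g(\omega)$ be the expectation of $q$ at the final configuration, over the choice of vertices. The function $g$ can be computed without knowing $P$.

No coin is read twice. So when $\omega\sim p$, this process is Glauber dynamics until some vertex is visited more than $R$ times. Since $R\ge6T$, the Chernoff bound shows that this happens with probability at most $d\,2^{-R}\le\alpha/4$. After $Td$ steps the dynamics is within $\alpha/4$ of $P$. Hence $|pg-Pq|\le\alpha/2$ for every $q$.

It remains to apply Theorem~\ref{t:transfer} to $p$ with parameters $(\alpha/2,\delta/2)$. Take the least $L$ and $r$ that it allows, and the least $m$ allowed by Lemma~\ref{l:product}. To build $L$ independent surrogates we need $LmR$ draws from each $P_v(\cdot\mid\sigma)$, with all draws mutually independent.

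\emph{Extracting the draws.} Properly color $G$ with $\Delta+1$ colors, and give each color its own batch of
\[
n_0=\big\lceil b^{-\Delta}\big(2LmR+8\ln(2D/\delta)\big)\big\rceil
\]
individuals. For each pair $(v,\sigma)$, go through the batch for the color of $v$, and list the value $x_v$ of every individual with $x_{\partial v}=\sigma$.

In each batch, condition on all attributes outside the corresponding color class. This fixes which entries go on which lists. A color class contains no edge, so by the Markov property each remaining attribute is now independent of all the others. Thus the listed values are mutually independent, and those on list $(v,\sigma)$ have law $P_v(\cdot\mid\sigma)$.

By the chain rule, each individual has $x_{\partial v}=\sigma$ with probability at least $b^\Delta$. By the Chernoff bound, all lists have at least $LmR$ entries except with probability $\delta/2$. The mechanism uses the first $LmR$ entries of each list, and gives up if some list is too short. For the analysis, extend the short lists with fresh draws. The entries used then have exactly the required joint law, and the execution changes with probability at most $\delta/2$. The mechanism is therefore $(\alpha,\delta)$-accurate.

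\emph{Counting the samples.} Write $\Lambda=\log(d\tau/\alpha)$ and treat $b$ and $\Delta$ as constants. Then $R=O(\tau\Lambda)$, both $\ln D$ and $L$ are $O(\Lambda)$, and both $r$ and $m$ are $O(\Lambda^3\alpha^{-2}\log(k/\delta))$. So $n=(\Delta+1)n_0$ is as claimed.
\end{proof}

Every member of $\mathcal I(G,\beta,h)$ is $b$-bounded with $b=1/(1+e^{2(\beta\Delta+h)})$. Fact~\ref{f:mix} now gives the first half of the phase transition.

\begin{corollary}\label{c:ising}
Suppose $(\Delta-1)\tanh\beta<1$. For every graph $G$ with $d\ge2$ vertices and maximum degree at most $\Delta$, there is a mechanism that is $(\alpha,\delta)$-accurate for $k$ queries on $\mathcal I(G,\beta,h)$ and uses $O_{\Delta,\beta,h}\big(\log^6(d/\alpha)\log(k/\delta)/\alpha^2\big)$ samples.
\end{corollary}

\begin{remark}
The same bound holds for $b$-bounded fields of bounded degree that satisfy Dobrushin's condition with constant slack, since these also mix in $O(d\log d)$ steps~\cite{Hay}. In Corollary~\ref{c:ising}, if every edge has coupling at least a known positive constant, then $G$ need not be given: it can be recovered from $O(\log(d/\delta))$ additional samples~\cite{Bre}.
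\end{remark}

\begin{remark}
A binary label that affects every attribute can be handled as in~\cite{DD}. Suppose each label value has probability at least $b$, and the attributes satisfy the hypotheses of Theorem~\ref{t:upper} given either value. Run one mechanism for each value, and average their answers using the empirical label frequencies. Given the labels, each mechanism has an independent sample and can regard the other as part of the analyst. The sample bound changes by a constant factor.
\end{remark}

\section{Long-Range Order}

Throughout this section we fix $\Delta\ge3$, $\beta$ with $(\Delta-1)\tanh\beta>1$, and $h>0$. Implied constants may depend on these. We show that Ising models in this regime can imitate an arbitrary population closely enough to inherit Fact~\ref{f:su}.

The first step is an ordered graph with room for additional edges. Its vertices of degree less than $\Delta$ will be called \emph{ports}.

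\begin{lemma}\label{l:order}
There is $c\in(0,1)$ such that, for every large even $M$, some graph $H$ with $M$ vertices and maximum degree at most $\Delta$ has the following properties. Its set $U$ of ports has size at least $cM$. Moreover, if $\mu$ is the Ising model on $H$ with all couplings $\beta$ and all fields zero, and $\mg(x)=|U|^{-1}\sum_{u\in U}x_u$, then $\mu[\mg^2]\ge c$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ such that $p=(1-\varepsilon)\tanh\beta>1/(\Delta-1)$. By Fact~\ref{f:giant}, some $\Delta$-regular graph on $M$ vertices has $\sum_{u\ne v}\Pr[u\leftrightarrow v]=\Omega(M^2)$ under $p$-percolation. Perform this percolation in two stages. First delete each edge with probability $\varepsilon$, and call the result $H$. Then open each edge of $H$ with probability $\tanh\beta$.

A simple path from $u$ to $v\ne u$ uses only one edge at each end. So there are edges $e\ni u$ and $e'\ni v$ such that, with probability at least $\Delta^{-2}\Pr[u\leftrightarrow v]$, an open path joins $u$ and $v$ while avoiding both. This event is independent of whether $e$ and $e'$ are deleted in the first stage. Therefore
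\[
\Pr[u,v\in U\text{ and }u\leftrightarrow v]\ge\varepsilon^2\Delta^{-2}\Pr[u\leftrightarrow v].
\]
Apply Fact~\ref{f:fk} to $H$, sum over $u$ and $v$, and average over $H$. We get $\E_H\big[\,|U|^2\mu[\mg^2]\,\big]\ge cM^2$ for some $c\in(0,1)$. Fix an $H$ that attains at least this value. Both conclusions follow, since $|U|\le M$ and $\mg^2\le1$.
\end{proof}

Next we use copies of $H$ as the spins of an arbitrary ferromagnet, with no degree bound and with strong couplings. It is essential that the graph and the encoding do not depend on the fields, since the fields will hold the unknown population.

\begin{lemma}\label{l:sim}
Let $B$ be a sufficiently large integer, let $A\le B$, and let $K_{ij}\ge0$ for $1\le i<j\le A$ have sum at most $B$. For $t\in\mathbb R^A$ define
\[
\mathcal H_t(s)=\sum_{i<j}K_{ij}s_is_j+\sum_it_is_i,
\]
and let $\pi_t\propto e^{\mathcal H_t}$ on $\{\pm1\}^A$. There are a graph $G$ with at most $B^{72}$ vertices and maximum degree at most $\Delta$, a randomized map $\enc:\{\pm1\}^A\to\{\pm1\}^{V(G)}$, and a map $\dec$ with $\dec(\enc(s))=s$, such that the following holds. For every $t$ with $\|t\|_1\le B$, some Ising model on $G$, with all couplings $\beta$ and fields in $[-h,h]$, is within distance $1/B$ of $\enc(\pi_t)$.
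\end{lemma}

\begin{proof}
Take $H$, $U$, $\mu$ and $\mg$ from Lemma~\ref{l:order} with $M=2B^{70}$.

\emph{Making the magnetization two-valued.} The function $\psi(\lambda)=\ln\mu[e^{\lambda\mg^2}]$ is convex, and $c\le\psi'\le1$ on $[0,\infty)$. Divide $[0,2B^8]$ into $B^3$ intervals of length $2B^5$. On one of them, $\psi'$ increases by at most $B^{-3}$. Let $\lambda$ be its midpoint, let $\rho=\psi'(\lambda)\in[c,1]$, and let $\nu\propto\mu\cdot e^{\lambda\mg^2}$. Then
\[
\ln\nu\big[e^{\pm B^5(\mg^2-\rho)}\big]=\psi(\lambda\pm B^5)-\psi(\lambda)\mp B^5\rho\le B^2,
\]
so Markov's inequality gives
\begin{equation}\label{e:conc}
\Pr_\nu\big[\,|\mg^2-\rho|>2B^{-3}\big]\le2e^{-B^2}.
\end{equation}
Let $\xi$ be the sign of $\mg$, with ties broken by the spin of a fixed vertex. By symmetry, $\xi$ is uniform under $\nu$. Put $\zeta=\mg/\sqrt\rho$. Then $|\zeta|\le c^{-1/2}$ and $|\zeta-\xi|\le|\mg^2-\rho|/c$.

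Take $A$ disjoint copies of $H$, and write $U_i,\mg_i,\xi_i,\zeta_i$ for the objects in copy $i$. We would like to add to the exponent the interaction
\[
\mathcal E^*=\lambda\sum_i\mg_i^2+\sum_{i<j}K_{ij}\zeta_i\zeta_j=\sum_{i\le j}\kappa_{ij}\mg_i\mg_j .
\]
The coefficients $\kappa_{ij}$ are nonnegative, and their sum is at most $2B^9+B/c\le3B^9$.

\emph{Realizing the interaction with wires.} A \emph{wire} is a path of $\ell$ edges between two ports, whose interior vertices are new and have zero field. Summing over its interior leaves a factor proportional to $e^{Jx_ux_v}$ on its endpoints, where $\tanh J=(\tanh\beta)^\ell$. Take the least $\ell$ with $J\le B^{-25}$. Then $J=\Theta(B^{-25})$ and $2\le\ell=O(\log B)$.

For each $i\le j$, add $\lfloor\kappa_{ij}/J\rfloor$ wires, with endpoints drawn independently and uniformly from $U_i$ and $U_j$. There are $W\le3B^9/J=O(B^{34})$ wires in all. Let $\mathcal E(x)=J\sum x_ux_v$, where the sum is over the endpoint pairs of the wires. For a fixed configuration $x$ of the copies, the mean of $\mathcal E(x)$ is within $B^2J\le B^{-2}$ of $\mathcal E^*(x)$. Since $WJ^2\le3B^{-16}$, Hoeffding's inequality gives
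\[
\Pr\big[\,|\mathcal E(x)-\mathcal E^*(x)|>2B^{-2}\big]\le2e^{-B^{12}/6}.
\]
Two endpoints coincide with probability $O(W^2/M)=O(B^{-2})$. By averaging over $x\sim\nu^A$ and using Markov's inequality, we can fix the wires so that all endpoints are distinct and the set
\[
\mathcal B_1=\{x:|\mathcal E(x)-\mathcal E^*(x)|>2B^{-2}\}
\]
has $\nu^A$-measure at most $e^{-B^{11}}$. This defines $G$. It has maximum degree at most $\Delta$ and at most $AM+W\ell\le B^{72}$ vertices.

Define $\dec(x)=(\xi_1,\dots,\xi_A)$. To draw $\enc(s)$, first draw each copy $i$ independently from $\nu$ conditioned on $\xi_i=s_i$. Then draw the interior of each wire from its Ising conditional law given its endpoints. Nothing so far depends on $t$.

\emph{Comparing the distributions.} Given $t$, put the field $t_i/(\sqrt\rho\,|U|)$ on every vertex of $U_i$, and zero field elsewhere. For large $B$ these fields lie in $[-h,h]$. The resulting Ising model and $\enc(\pi_t)$ have the same conditional law on the wire interiors, so it suffices to compare them on the copies of $H$. Their densities with respect to $\nu^A$ are proportional, respectively, to
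\[
w_1=\exp\big(\mathcal E-\mathcal E^*+\mathcal H_t(\zeta)\big)\qquad\text{and}\qquad w_0=\exp\big(\mathcal H_t(\xi)\big).
\]
Let $\mathcal B_2$ be the set where $|\mg_i^2-\rho|>2B^{-3}$ for some $i$. By \eqref{e:conc}, it has measure at most $2Be^{-B^2}$. We have three estimates.
\begin{itemize}
\item Outside $\mathcal B_1\cup\mathcal B_2$, every $|\zeta_i-\xi_i|$ is $O(B^{-3})$. Hence $|\mathcal H_t(\zeta)-\mathcal H_t(\xi)|=O(B^{-2})$ and $w_1/w_0=1+O(B^{-2})$.
\item Outside $\mathcal B_1$, we have $w_1\le e^{O(B)}$.
\item Everywhere, $w_1\le e^{O(B^9)}$ and $e^{-2B}\le w_0\le e^{2B}$.
\end{itemize}
The distance between the two normalized distributions is therefore at most
\[
\frac{\nu^A|w_1-w_0|}{\nu^Aw_0}\le O(B^{-2})+e^{-B^2+O(B)}+e^{-B^{11}+O(B^9)}\le\frac1B. \qedhere
\]
\end{proof}

\begin{theorem}\label{t:lower}
Let $\Delta\ge3$, $(\Delta-1)\tanh\beta>1$ and $h>0$. For every sufficiently large $n$, there is a graph $G$ with at most $n^{504}$ vertices and maximum degree at most $\Delta$ such that no mechanism with $n$ samples is $(0.01,0.01)$-accurate for $k=4C_0n^2$ queries on $\mathcal I(G,\beta,h)$. This holds even if all couplings are known to equal $\beta$.
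\end{theorem}

\begin{proof}
\emph{Storing a population.} Let $N=n^3$, and consider a list $z=(z_1,\dots,z_N)$ of points in $\{0,1\}^k$. Let $S_z$ be the following distribution on arrays with $N$ rows. Row $i$ consists of a switch $u_i\in\{0,1\}$, equal to $1$ independently with probability $1/N$, and the string $y_i=u_iz_i$. Thus a row shows its point when its switch is on, and is blank otherwise.

We approximate $S_z$ by the distribution
\[
\pi_z(u,y)\propto\prod_{i=1}^N\exp\Big(\gamma_iu_i+n\sum_{j=1}^ky_{ij}(2u_i+2z_{ij}-3)\Big),
\]
where $\gamma_i$ is chosen so that $u_i=1$ with probability exactly $1/N$. Summing over $y_i$ shows that $|\gamma_i|\le\ln N+2nk$. Given the switches, the bits $y_{ij}$ are independent. The log-odds of $y_{ij}=1$ equal $n$ if $u_iz_{ij}=1$, and are at most $-n$ otherwise. So $\pi_z$ is within distance $Nke^{-n}$ of $S_z$.

In $\pm1$ variables, $\pi_z$ has the form required by Lemma~\ref{l:sim}. There are $N(k+1)=O(n^5)$ spins. The only couplings join $u_i$ to $y_{ij}$, and they equal $n/2$ for every $z$. The couplings and the absolute values of the fields sum to $O(n^6)$. Apply the lemma with $B=n^7$. We obtain one graph $G$, one pair of maps $\enc$ and $\dec$, and for each $z$ an Ising model $P_z$ on $G$ within distance $2n^{-7}$ of $\enc(S_z)$.

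\emph{The reduction.} Suppose a mechanism $\M$ with $n$ samples is $(0.01,0.01)$-accurate for $k$ queries on all the models $P_z$. We build a mechanism $\M'$ that takes $2n$ samples from an arbitrary distribution $P^*$ on $\{0,1\}^k$.
\begin{enumerate}
\item Draw the switches of $n$ independent arrays. Give up if more than $2n$ rows are ever switched on. Otherwise, assign a different sample point to each such row, fill in the $n$ arrays, encode them independently with $\enc$, and give the results to $\M$.
\item Given a query $q$, define $\tilde q(u,y)=q(y_i)$ if row $i$ is the only row switched on, and $\tilde q(u,y)=0$ if the number of rows switched on is not one. Ask $\M$ the query $\tilde q\circ\dec$.
\item Divide the answer by $\eta=(1-1/N)^{N-1}\ge1/e$, and return the nearest element of $\{0,0.01,\dots,1\}$.
\end{enumerate}
Fix $P^*$ and a deterministic analyst. Compare this interaction with an ideal experiment, in which we draw $z\sim(P^*)^N$, give $\M$ a sample from $P_z^n$, and then follow steps 2 and 3.

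The total number of switches that are on has mean $n$ and variance at most $n$, so $\M'$ gives up with probability at most $1/n$. Rows that are never switched on do not affect the arrays. Hence, apart from giving up, $\M'$ hands $\M$ a sample from $\enc(S_z)^n$ with $z\sim(P^*)^N$. The two transcripts are therefore within distance $1/n+2n^{-6}=o(1)$.

In the ideal experiment, write $\bar q=N^{-1}\sum_iq(z_i)$. We have $S_z\tilde q=\eta\bar q$, and so $|P_z(\tilde q\circ\dec)-\eta\bar q|\le2n^{-7}$. For each $z$, the accuracy of $\M$ implies that, with probability at least $0.99$, every returned answer is within
\[
e\,(0.01+2n^{-7})+0.005\le0.04
\]
of the corresponding $\bar q$.

Each answer takes one of $101$ values, so all of the analyst's queries lie in a fixed set of size at most $101^k$. By Hoeffding's inequality, every query in this set satisfies $|\bar q-P^*q|\le0.01$, except with probability $2\cdot101^k e^{-N/5000}=o(1)$.

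Thus $\M'$ is $(0.05,\,0.01+o(1))$-accurate for $k=C_0(2n)^2$ queries on all distributions over $\{0,1\}^k$, and it uses $2n$ samples. For large $n$ this contradicts Fact~\ref{f:su}.
\end{proof}

Adding isolated vertices or further queries cannot make the problem easier. So for all $d$ and $k$, some $d$-vertex graph requires $\Omega(\min\{\sqrt k,d^{1/504}\})$ samples. This is the second half of the phase transition. We have not tried to optimize the exponent of $d$.

\section{Discussion}

For ferromagnetic Ising models with bounded fields on known graphs of bounded degree, the uniqueness threshold decides whether a restricted data model helps. Below it, queries need not be local, and adaptivity costs only a polylogarithmic factor. Above it, on the worst graphs and in high enough dimension, the general $\tilde O(\sqrt k)$ bound is already optimal at constant accuracy, up to logarithmic factors.

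Small pairwise correlations would not have been a sufficient assumption. Given any distribution on bits, replace each bit by three random bits with that parity. The new attributes are pairwise independent, and Fact~\ref{f:su} still applies to them. The Markov property and rapid mixing rule out this kind of hidden dependence.

Several questions remain. We do not settle the critical case $(\Delta-1)\tanh\beta=1$, nor the threshold for a particular graph such as the grid. The upper bound does not cover hidden variables, unbounded degree, or very rare attribute values. Finally, our mechanism takes exponential time, and we do not know whether a polynomial-time mechanism can match its sample size below the threshold.

\end{document}
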